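\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pb}{\mathbf{P}}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathop{\rm Ent}\nolimits}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\abs}[1]{\left|#1\right|}

\begin{document}

\title{An Information Inequality\\
for the Locations of Singularities\\
in Poisson and Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ independent Poisson processes of intensities $s(t-\theta_i)$, or
$n$ independent variables with these densities. The known shape $s$ has finitely
many singularities (zeros, poles, jumps or cusps) with a common Hellinger
exponent $p+1\in(0,2)$, and satisfies mild conditions elsewhere. The vector
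$\theta$ lies in a known subspace, the design, whose dimension $d$ may grow
with~$n$. We prove that the minimax total Kullback--Leibler risk is equivalent
to $d/(p+1)$ whenever the largest leverage tends to zero (faster than $1/\ln n$
in the Poisson case). For all designs with $d=o(n)$, we prove that the local
minimax mean squared error is at least $(1-o(1))\bigl(d/(n\cI)\bigr)^{2/(p+1)}$.
The constant $\cI$, a weak-signal channel capacity, takes the place of the Fisher
information. For regression with exponential errors, the global form of this
bound holds for every $n$ and is attained when $d$ divides $n$, which yields
exactly optimal designs. For $0$-type and $\infty$-type singularities we obtain
a lower bound, not claimed to be sharp, on the limit variance of the Bayesian
estimators.
\end{abstract}

\section{Introduction}

Suppose that $n$ detectors record independent Poisson processes of intensities
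$s(t-\theta_i)$. The shape $s$ of the pulse is known, and the delays
$\theta_i=\langle x_i,\beta\rangle$ depend linearly on an unknown
$\beta\in\RR^d$. If each detector records exactly one event, this is the linear
regression model with error density $s$. The vectors $x_i$ form the design.

In the regular case the Fisher information $I_F=\int s'^2/s$ is finite, and the
classical theory gives two answers which do not depend on the design. The
smallest total Kullback--Leibler risk in estimating the $n$ intensities is
asymptotically $d/2$. The smallest mean squared error in estimating the $n$
delays is asymptotically $d/(nI_F)$. The second fact is a starting point of the
theory of optimal design (see Kiefer and Wolfowitz~\cite{KW}).

When $s$ has a singularity, the theory is well developed for $d=1$ and
$\theta_1=\dots=\theta_n$; see Ibragimov and Khasminskii~\cite{IKh} for
densities, and Kutoyants~\cite{Kut} and Dachian~\cite{D03,D11} for Poisson
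processes. In particular, if $s$ behaves like $\abs t^p$ with $0<p<1$ ($0$-type
singularity) or $-1<p<0$ ($\infty$-type singularity), it is shown in~\cite{D11}
that the optimal mean squared error is equivalent to $n^{-2/(p+1)}\,\eb\zeta^2$.
Here $\zeta$ is a ratio of two integrals of the limit likelihood ratio process.
Constants of this kind are rarely known in closed form, and are usually
simulated (see~\cite{DKKN}).

Much less is known for several parameters. For fixed $d$ the limit laws depend on
the whole distribution of the design (Smith~\cite{Sm}, Chernozhukov and
Hong~\cite{CH}). For growing $d$ there are risk bounds up to constants and, in
general, further factors (Baraud, Birg\'e and Sart~\cite{BBS}; Yi and
Neykov~\cite{YN} for uniform errors). Exact Bayes risks were found by Barbier et
al.~\cite{BKMMZ} for design matrices with independent entries and $n$
proportional to $d$. Lin, Martin and Yang~\cite{LMY} choose designs for singular
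models by optimizing a Hellinger information, which bounds the risk from below up
to a constant. For Gaussian errors, a sharp bound valid for all distributions of
the design is due to Mourtada~\cite{Mou}.

In this paper we find singular counterparts of the two classical answers, for
deterministic designs of fixed or growing dimension. The results cover zeros,
poles, jumps and cusps.

The first answer becomes $d/(p+1)$. This is the exact asymptotic minimax risk for
every sequence of designs with small leverages (Theorem~\ref{T1}). It depends on
$s$ only through $p$.

The second answer becomes the lower bound
$$
\Bigl(\frac{d}{n\,\cI}\Bigr)^{2/(p+1)},
$$
valid asymptotically for all designs with $d=o(n)$ (Theorem~\ref{T2}). The
constant $\cI$ is the value of an extremal problem for distributions on the line.
We compute it for jumps, and we deduce a lower bound for $\eb\zeta^2$, which is in
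closed form for symmetric singularities (Theorem~\ref{T3}). For exponential errors
the bound is exact in finite samples and identifies optimal designs
(Theorem~\ref{T4}). For uniform errors it is within one percent of the Bayes risk
which~\cite{BKMMZ} gives for Gaussian designs with large $n/d$ (Section~5). We do
not claim that it is attained for every singularity.

The proofs do not use a limit likelihood ratio. For a pure power intensity,
multiplying $\beta$ by $c$ has the same effect as multiplying the intensity by
$c^{p+1}$. Under a diffuse prior, the first operation adds $d\ln c$ to the Shannon
information about $\beta$. For $c$ close to $1$, the second adds about $c^{p+1}-1$
times the Kullback--Leibler risk. We show that this comparison holds approximately
for the actual shape $s$, uniformly in the design.

Let us indicate the origin of the ingredients. For a fixed model, the logarithmic
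growth of the cumulative Kullback--Leibler risk is known (Haussler and
Opper~\cite{HO}, Ghosal and Samanta~\cite{GS}). It gives the constant $d/(p+1)$ in
the sense of an average over sample sizes. Amari~\cite{Am} found the learning curve
$d/n$ for noiseless classification. The link between information and estimation of
a Poisson intensity is studied in~\cite{GSV}, and the minimaxity of the predictive
density for the Lebesgue prior in~\cite{LB}. Weak-signal capacity and its relation
to the Fisher information go back to Prelov and to Ibragimov and Khasminskii
(see~\cite{IKh72}, and~\cite{Pr} for nonsmooth noise). Comparing channels one
coordinate at a time is a standard device of information theory (see~\cite{PW}).

\section{Main results}

For $x,y\geq0$ put $\ell(x,y)=x\ln(x/y)-x+y$, with the usual conventions at zero,
and for nonnegative functions put $D(g,k)=\int_\RR\ell\bigl(g(t),k(t)\bigr)\,dt$.
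This is the Kullback--Leibler divergence, both between Poisson processes and
between probability densities. We will use the elementary inequalities
\begin{equation}\label{el}
(\sqrt x-\sqrt y)^2\leq\ell(x,y)\leq\frac{(x-y)^2}{y},\qquad
\ell(x,y+z)\leq\ell(x,y)+z\quad(z\geq0).
\end{equation}

\paragraph{The shape.}
Fix $p\in(-1,1)$ and put $\gamma=p+1$. Throughout the paper, $s\geq0$ is a known
function with $\int(1+t^4+\abs{\ln s})\,s\,dt<\infty$, and $\Lambda=\int s$. We
suppose that there are points $t_1,\dots,t_m$, $m\geq1$, such that for every
$\rho>0$
\begin{equation}\label{away}
\int_{\min_j\abs{t-t_j}\geq\rho}\ell\bigl(s(t-u),s(t)\bigr)\,dt
=o(\abs u^\gamma),\qquad u\to0,
\end{equation}
and that each $t_j$ is of one of the following two kinds.

\emph{Power singularity.} Near $t=0$ we have $s(t_j+t)=S_j(t)\,w_j(t)$, where
$S_j(t)=a_j\abs t^p$ for $t<0$ and $S_j(t)=b_j\abs t^p$ for $t>0$. Here
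$a_j,b_j\geq0$, the function $S_j$ is not constant, $w_j(t)\to1$ as $t\to0$, and
for some $\rho>0$
\begin{equation}\label{pow}
\int_{\abs t<\rho}S_j(t-u)\bigl(w_j(t-u)-w_j(t)\bigr)^2dt=o(\abs u^\gamma).
\end{equation}

\emph{Cusp.} The function $s$ is continuous and positive at $t_j$, and for some
$c_j>0$ and all small $\rho>0$
\begin{equation}\label{cusp}
\int_{\abs{t-t_j}<\rho}\bigl(\sqrt{s(t-u)}-\sqrt{s(t)}\,\bigr)^2dt
\sim c_j\abs u^\gamma.
\end{equation}

Condition~\eqref{cusp} holds for the usual cusps of order $p/2\in(0,1/2)$.
Condition~\eqref{pow} holds if $w_j$ is H\"older continuous of order greater than
$\gamma/2$. Thus the uniform density is covered, as are the gamma and Weibull
densities with shape parameter $\gamma<2$.

The singularities of~\cite{D11} are covered too. There $s=S+\psi$ with $a,b>0$,
where $\psi$ is H\"older continuous of order $\varkappa>\gamma/2$ and
$w=1+\psi/S\to1$. The set $\abs t\leq2\abs u$ contributes $o(\abs u^\gamma)$
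to~\eqref{pow}. Outside this set the integrand is at most
$C\abs u^{2\varkappa}\abs t^{-p}+C(w(t)-1)^2u^2\abs t^{p-2}$, whose integral is also
$o(\abs u^\gamma)$.

\paragraph{The observations.}
The unknown vector $\theta=(\theta_1,\dots,\theta_n)$ belongs to a known subspace
$V\subset\RR^n$ of dimension $d\geq1$. Both $V$ and $d$ may depend on $n$. We
consider two models.
\begin{itemize}
\item[(P)] We observe $n$ independent Poisson processes on $\RR$ of intensities
$s(t-\theta_i)$.
\item[(R)] Here $\Lambda=1$, and we observe $Y_i=\theta_i+\eps_i$, where the
$\eps_i$ are independent with density $s$.
\end{itemize}
Using an orthonormal basis of $V$, we write $\theta_i=\langle x_i,\beta\rangle$
with $\beta\in\RR^d$ and $\sum_ix_ix_i^\top=\mathrm{Id}$. For any rows spanning
$\RR^d$, the leverages are $h_i=x_i^\top\bigl(\sum_jx_jx_j^\top\bigr)^{-1}x_i$.
They lie in $[0,1]$ and their sum is $d$. We put $h=\max_ih_i$ and
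$\|\theta\|_n^2=\frac1n\sum_i\theta_i^2$.

Our first result concerns the estimation of the functions $s(\cdot-\theta_i)$ by
arbitrary nonnegative functions $\bar S_i$ depending on the data.

\begin{theorem}\label{T1}
In the model {\rm(R)}, let $\Theta=V$ and suppose that $h\to0$. In the model
{\rm(P)}, let $\Theta=V\cap[-B,B]^n$ with a fixed $B>0$, and suppose that
$h\ln n\to0$. Then
$$
\lim_{n\to\infty}\ \frac1d\ \inf_{\bar S}\ \sup_{\theta\in\Theta}\
\sum_{i=1}^n\eb_\theta\,D\bigl(s(\cdot-\theta_i),\bar S_i\bigr)=\frac1{p+1}.
$$
\end{theorem}

The limit is attained by the posterior mean of $s(\cdot-\theta_i)$ for the Lebesgue
prior on $V$. In the model (P), this estimator is replaced by a fixed function on
a rare event determined by the numbers of points.

\paragraph{The information constant.}
For a random variable $F\geq0$ put $\Ent F=\inf_{y>0}\eb\,\ell(F,y)$, which equals
$\eb\,\ell(F,\eb F)$. For a bounded random variable $U$ with an independent copy
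$U'$, put
$$
\Phi_0(U)=\sum_{t_j\ \rm power}\ \int_\RR\Ent S_j(t-U)\,dt
+\sum_{t_j\ \rm cusp}c_j\,\eb\abs{U-U'}^\gamma .
$$
This functional is invariant under shifts of $U$, and
$\Phi_0(cU)=c^\gamma\Phi_0(U)$ for $c>0$. We define
$$
\cI=\gamma\,\sup\bigl\{\Phi_0(U):\ U\text{ bounded},\ \Var U\leq1\bigr\}.
$$
A regular shape corresponds formally to $\gamma=2$ and
$\Phi_0(U)=\frac12I_F\Var U$, which gives $\cI=I_F$.

\begin{theorem}\label{T2}
In either model, consider any sequence of designs with $d/n\to0$. Put
$r_n=\bigl(d/(n\cI)\bigr)^{2/(p+1)}$, and let $\delta_n^2/r_n\to\infty$. Then for
any centers $\theta^0\in V$
$$
\liminf_{n\to\infty}\ \frac1{r_n}\ \inf_{\bar\theta}\
\sup_{\theta\in V,\ \|\theta-\theta^0\|_n\leq\delta_n}
\eb_\theta\|\bar\theta-\theta\|_n^2\ \geq\ 1 .
$$
The same bound holds for the Bayes risk under the prior
$\beta\sim\mathcal N\bigl(0,(n\delta_n^2/d)\,\mathrm{Id}\bigr)$.
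\end{theorem}

\begin{theorem}\label{T3}
We have $0<\cI<\infty$. Moreover:
\begin{itemize}
\item[\bf a)] If $p=0$ and all the $t_j$ are power singularities (that is, jumps),
then
$$
\cI^2=\Var\sum_{j=1}^m(b_j-a_j)\ln\bigl(a_j+(b_j-a_j)\,\omega\bigr),
$$
where $\omega$ is uniform on $(0,1)$. In particular, $\cI=1$ for the standard
exponential density and $\cI=\pi/\sqrt3$ for the uniform density on a unit
interval.
\item[\bf b)] Let there be a single singularity, of power kind, with $p\ne0$ and
$a,b>0$. Let $\zeta$ be the corresponding limit in law of the normalized Bayesian
estimators in~\cite{D11}. Then $\eb\zeta^2\geq\cI^{-2/(p+1)}$. If $a=b$, then
$\cI\leq a\pi p\tan(\pi p/2)$, and so
$$
\eb\zeta^2\geq\Bigl(a\pi p\,\tan\frac{\pi p}2\Bigr)^{-2/(p+1)}.
$$
\end{itemize}
\end{theorem}

For exponential errors the inequality is exact.

\begin{theorem}\label{T4}
In the model {\rm(R)} with standard exponential errors, for every $n$ and every
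design,
$$
\inf_{\bar\theta}\ \sup_{\theta\in V}\ \eb_\theta\|\bar\theta-\theta\|_n^2
\geq(d/n)^2 .
$$
Equality holds if $d$ divides $n$ and the design consists of $d$ linearly
independent rows, each repeated $n/d$ times.

In particular, let $d\geq2$ divide $n$, and let a polynomial $P$ of degree less
than $d$ be observed with such errors at $n$ points of $[-1,1]$ fixed in advance.
The minimum over all designs and estimators of
$\sup_P\sup_{\abs z\leq1}\eb\bigl(\bar P(z)-P(z)\bigr)^2$ is $(d/n)^2$. It is
attained by equal replication of the zeros of $(1-z^2)L_{d-1}'(z)$, where
$L_{d-1}$ is the Legendre polynomial.
\end{theorem}

The theorems will follow from three lemmas. We denote by $I(\cdot\,;\cdot)$ the
Shannon mutual information, and by $\eps,\eps'$ independent variables of density
$s/\Lambda$, independent of everything else. Put
$$
\Phi(U)=\int_\RR\Ent s(t-U)\,dt .
$$
For a random element $W$, let $\Phi(U|W)$ be the mean of $\Phi$ evaluated at the
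conditional law of $U$ given $W$. This is the Bayes risk for estimating
$s(\cdot-U)$ from $W$ with the loss $D$. Hence it can only decrease when $W$ is
made more informative. We also have
$$
\Phi(U|W)=\Lambda\,I(U;U+\eps\,|\,W),
$$
and we put $\Phi_2(U|W)=\Lambda\,I(U;U+\eps,U+\eps'\,|\,W)$. These quantities do
not change when a function of $W$ is subtracted from $U$.

In the lemmas, $\eta\in(0,1)$ is arbitrary and $C_\eta$ depends only on $\eta$
and~$s$.

\begin{lemma}\label{L1}
For any pair $(U,W)$ with $\eb U^4<\infty$, put $v=\eb\Var(U|W)$ and
$e=C_\eta(\eb U^4)^{3/4}$. Then for $1/2\leq c\leq2$
\begin{align}
\Phi(cU|W)&\leq(1+\eta)\,c^\gamma\,\Phi(U|W)+e,\label{a}\\
\Phi_2(U|W)&\geq(2-\eta)\,\Phi(U|W)-e,\label{b}\\
v&\leq\eta\,\Phi(U|W)+e,\label{c}\\
\gamma\,\Phi(U|W)&\leq(1+\eta)\,\cI\,v^{\gamma/2}+e.\label{d}
\end{align}
\end{lemma}

In the next two lemmas the rows $x_i\in\RR^d$ need not be normalized. We give
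$\beta$ the prior $\mathcal N(0,\sigma^2\mathrm{Id})$, denote all the data by $Y$,
and introduce the two Bayes risks
$$
M(\sigma)=\sum_i\Phi(\theta_i|Y),\qquad
Q(\sigma)=\eb\abs{\beta-\eb(\beta|Y)}^2 .
$$

\begin{lemma}\label{L2}
In both models and for any rows, $M$ and $Q$ are nondecreasing, and
$$
\gamma\,M(\sigma)+\frac{Q(\sigma)}{\sigma^2}\ \geq\
(1-\eta)\,d-C_\eta\,\sigma^3\sum_i\abs{x_i}^3 .
$$
\end{lemma}

\begin{lemma}\label{L3}
In the model {\rm(R)}, suppose that the rows span $\RR^d$ and that $h\leq1/2$. Let
$Y_{-i}$ be the data without $Y_i$. Then for every $\sigma>0$
$$
\gamma\,M(\sigma)\leq\gamma\sum_i\Phi(\theta_i|Y_{-i})\leq
\bigl(1+\eta+C_\eta\sqrt h\,\bigr)\,d .
$$
\end{lemma}

\section{Proofs of the Theorems}

Below, $C$ denotes constants which may change from line to line, and $\varphi$ is
the standard normal density. The integrability assumption on $s$ gives
\begin{equation}\label{ref}
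D\bigl(s(\cdot-u),\varphi\bigr)\leq C(1+u^2).
\end{equation}
In the model (P), let $N=(N_1,\dots,N_n)$ be the numbers of points. They are
independent Poisson variables of mean $\Lambda$, whatever $\theta$ is. Given $N$,
we have the model (R) with error density $s/\Lambda$ and with the row $x_i$
repeated $N_i$ times. We denote by $g_i^\sigma(N)$ the Bayes risk for estimating
$s(\cdot-\theta_i)/\Lambda$ in this regression. It is nonincreasing in each
coordinate of $N$, and $M(\sigma)=\Lambda\sum_i\eb g_i^\sigma(N)$.

\subsection*{Proof of Theorem~\ref{T1}}

\emph{Lower bound.} Take $\sigma=1$. We have $\sum_i\abs{x_i}^3\leq\sqrt h\,d=o(d)$
and $Q(1)=\sum_i\eb\Var(\theta_i|Y)$. So~\eqref{c} gives $Q(1)\leq\eta M(1)+o(d)$,
and Lemma~\ref{L2} gives $(\gamma+\eta)M(1)\geq(1-\eta)d-o(d)$. Hence
$\liminf M(1)/d\geq1/\gamma$, which is the lower bound in the model (R).

In the model (P), we must also account for the prior mass outside $\Theta$.
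Rescaling $\bar S_i$ to have integral $\Lambda$ does not increase the loss. (If the
integral is $0$ or $\infty$, the loss is infinite, and we use $\Lambda\varphi$.)
Next add $n^{-2}\varphi$ to each $\bar S_i$. By~\eqref{el}, the total loss increases
by at most $1/n$. By~\eqref{el} and~\eqref{ref}, the $i$-th loss is now at most
$C(1+\ln n+\theta_i^2)$. The prior probability of $\theta\notin\Theta$ is at most
$2n\exp\{-B^2/(2h)\}$, which decreases faster than any power of $n$. By the
Cauchy--Schwarz inequality, this event contributes $o(1)$ to the Bayes risk. So the
minimax risk is at least $M(1)-o(1)$.

\emph{Upper bound in the model {\rm(R)}.} Let $\hat\beta$ be the least squares
estimator and $R$ the vector of residuals. For $x\in\RR^d$ put
$U=\langle x,\beta-\hat\beta\rangle$. The pair $(U,R)$ is a function of the errors
only. Put $k_R(t)=\eb\bigl(s(t-U)\,|\,R\bigr)$, and estimate
$s(\cdot-\langle x,\beta\rangle)$ by $k_R(\cdot-\langle x,\hat\beta\rangle)$. This is
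the posterior mean for the Lebesgue prior, and its risk equals $\Phi(U|R)$ for every
$\beta$.

Under the Gaussian prior, the Bayes risk is $\Phi(U|R,\hat\beta)$. By the chain rule,
$$
0\leq\Phi(U|R)-\Phi(U|R,\hat\beta)=I(\hat\beta;U+\eps\,|\,R)
\leq I(\hat\beta;\eps_1,\dots,\eps_n)
\leq\frac{\eb|\hat\beta-\beta|^2}{2\sigma^2}.
$$
The last step holds because $\hat\beta$ is a function of the errors plus the
independent Gaussian vector $\beta$. So, for a fixed design, the risk of our
estimator is the limit of the Bayes risks as $\sigma\to\infty$. Taking $x=x_i$ and
summing, we obtain the upper bound from Lemma~\ref{L3}.

\emph{Upper bound in the model {\rm(P)}.} Put $q=1-e^{-\Lambda}$, and let $A$ be the
set of those $N$ for which $\sum_iN_ix_ix_i^\top\succeq\frac q2\,\mathrm{Id}$. The
matrices $\mathbf 1_{\{N_i\geq1\}}x_ix_i^\top$ are independent and nonnegative, have
norm at most $h$, and their means add up to $q\,\mathrm{Id}$. The matrix Chernoff
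inequality~\cite{Tr} therefore gives $\pb(N\notin A)\leq d\,e^{-q/(8h)}$.

If $N\notin A$, we take $\bar S_i=\varphi$. By~\eqref{ref}, this contributes at most
$Cnd\,e^{-q/(8h)}=o(d)$ to the risk, uniformly on $\Theta$. If $N\in A$, we use
$\Lambda$ times the preceding estimator, computed in the regression given $N$. By
Fatou's lemma, it suffices to bound $\Lambda\sum_i\eb\,\mathbf 1_A(N)g_i^\sigma(N)$
uniformly in $\sigma$.

Let $\mathbf e_i$ be the $i$-th coordinate vector. The set $A$ is increasing, and
$\Lambda\,\eb F(N+\mathbf e_i)=\eb N_iF(N)$ for any $F\geq0$. Hence
\begin{align*}
\Lambda\sum_i\eb\,\mathbf 1_A(N)\,g_i^\sigma(N)
&\leq\Lambda\sum_i\eb\,\mathbf 1_A(N+\mathbf e_i)\,g_i^\sigma(N)\\
&=\eb\,\mathbf 1_A(N)\sum_iN_i\,g_i^\sigma(N-\mathbf e_i).
\end{align*}
The last sum is the leave-one-out sum of Lemma~\ref{L3} for the regression given
$N$. On $A$ the leverages of this regression are at most $2h/q$, so the sum is at
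most $(1+o(1))\,d/\gamma$, uniformly in $N\in A$ and $\sigma$. Theorem~\ref{T1} is
proved.

\subsection*{Proof of Theorem~\ref{T2}}

By shift invariance we can take $\theta^0=0$. Fix $K>0$ and put
$\sigma^2=Knr_n/d$. Since $\gamma<2$ and $d/n\to0$, we have $\sigma\to0$, so that
$\sigma^3\sum_i\abs{x_i}^3\leq\sigma^3d=o(d)$. Put $\mu_n=Q(\sigma)/(nr_n)$, and
note that $\mu_n\leq K$. By~\eqref{d} and the concavity of $v\mapsto v^{\gamma/2}$,
$$
\gamma M(\sigma)\leq(1+\eta)\,\cI\,n\bigl(Q(\sigma)/n\bigr)^{\gamma/2}+o(d)
=(1+\eta)\,d\,\mu_n^{\gamma/2}+o(d).
$$
As $\eta$ is arbitrary, Lemma~\ref{L2} gives $\mu_n^{\gamma/2}+\mu_n/K\geq1-o(1)$.
So $\liminf\mu_n$ is at least the root of $\mu^{\gamma/2}+\mu/K=1$, and this root
tends to $1$ as $K\to\infty$. Since $Q$ is nondecreasing, the assertion on the Bayes
risk follows.

For the minimax risk we may suppose that $\|\bar\theta\|_n\leq\delta_n$, by
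projecting onto this ball. Under the above prior, the values of $\theta$ outside the
ball contribute to the Bayes risk at most
$$
4\,\eb\|\theta\|_n^4/\delta_n^2\leq12K^2r_n^2/\delta_n^2=o(r_n).
$$
So the minimax risk is at least $(\mu_n-o(1))\,r_n$. Theorem~\ref{T2} is proved.

\subsection*{Proof of Theorem~\ref{T3}}

By~\eqref{el}, $\Ent F\geq\Var\sqrt F$. For a power singularity, the integral
$\int\bigl(\sqrt{S_j(t-u)}-\sqrt{S_j(t)}\bigr)^2dt$ is a positive multiple of
$\abs u^\gamma$. Hence, for some $c_0>0$,
\begin{equation}\label{low}
\Phi_0(U)\geq c_0\,\eb\abs{U-U'}^\gamma,
\end{equation}
and so $\cI>0$. Also by~\eqref{el},
\begin{equation}\label{far}
\ell\bigl(S_j(t-u),S_j(t)\bigr)\leq Cu^2\abs t^{p-2}\qquad
\text{for }\abs t\geq2\abs u.
\end{equation}
Take $k(t)=S_j(t)+(1+t^2)^{-1}$ and $T=2+2\abs u$. The integral of
$\ell(S_j(t-u),k(t))$ over $\abs t\leq T$ is at most $CT^\gamma\ln T$. By~\eqref{el}
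and~\eqref{far}, its integral over $\abs t>T$ is at most $C(1+u^2)$. Using $y=k(t)$
in the definition of $\Ent$, we get $\Phi_0(U)\leq C(1+\eb U^2)$. So $\cI<\infty$.

To prove~{\bf a)}, let $F$ be the distribution function of $U$, and put
$g(z)=\sum_j(b_j-a_j)\ln\bigl(a_j+(b_j-a_j)z\bigr)$. For almost every $t$, the
variable $S_j(t-U)$ equals $b_j$ with probability $F(t)$ and $a_j$ otherwise. So
$\Phi_0(U)=\int H(F(t))\,dt$, where $H(0)=H(1)=0$ and $H'=\eb g(\omega)-g$. By
Fubini's theorem,
\begin{equation}\label{cov}
\Phi_0(U)=-\int_0^1F^{-1}(z)H'(z)\,dz
=\mathrm{Cov}\bigl(F^{-1}(\omega),g(\omega)\bigr).
\end{equation}
This is at most $\bigl(\Var U\,\Var g(\omega)\bigr)^{1/2}$. Since $g$ is increasing,
equality is approached when $U$ is a multiple of a truncation of $g(\omega)$. In the
two examples, $g(z)=\ln z$ and $g(z)=\ln\bigl(z/(1-z)\bigr)$ respectively.

To prove~{\bf b)}, note that $\cI$ and the law of $\zeta$ depend only on $p$, $a$
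and $b$. So we may take $s=S_1w$, where $w$ is smooth and positive, equals $1$ on
$[-1,1]$, and equals $e^{-\abs t}$ for large $\abs t$. Let $V$ consist of the
constant vectors. For $\theta\in(0,1)$, the restrictions of our processes to $[0,1]$
form the model of~\cite{D11}. By Theorem~3 of that paper, the Bayesian estimator
satisfies $n^{2/\gamma}\,\eb_\theta(\tilde\theta_n-\theta)^2\to\eb\zeta^2$, uniformly
on compact subsets of $(0,1)$. Theorem~\ref{T2} with $d=1$ now gives
$\eb\zeta^2\geq\cI^{-2/\gamma}$.

Finally, let $a=b$. Then
$$
\Phi_0(U)\leq\eb\,D\bigl(S_1(\cdot-U),S_1\bigr)
=D\bigl(S_1,S_1(\cdot+1)\bigr)\,\eb\abs U^\gamma .
$$
The integral of $\abs{t+1}^p-\abs t^p$ over $[-T,T]$ tends to $0$ as $T\to\infty$.
Therefore
$$
D\bigl(S_1,S_1(\cdot+1)\bigr)=-ap\int_0^\infty t^p\ln\abs{1-t^{-2}}\,dt
=\frac{a\pi p}{\gamma}\,\tan\frac{\pi p}2 .
$$
Here we used the formula
$\int_0^\infty y^{z-1}\ln\abs{1-y}\,dy=\frac\pi z\cot\pi z$, valid for $-1<z<0$, with
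$z=-\gamma/2$. For centered $U$ with $\Var U\leq1$ we have $\eb\abs U^\gamma\leq1$,
which gives the bound on $\cI$. Theorem~\ref{T3} is proved.

\subsection*{Proof of Theorem~\ref{T4}}

Let an estimator have maximal risk $\mathcal R$ for the given design. Repeat every
row $k$ times. The minimum of the $k$ observations in the row $i$, multiplied by
$k$, has the law of $k\theta_i+\eps_i$. Applying the estimator to these variables
and dividing by $k$, we get an estimator of maximal risk $\mathcal R/k^2$ for the
repeated design. By Theorem~\ref{T2} with $\cI=1$,
$$
\mathcal R/k^2\geq(1-o(1))\bigl(d/(kn)\bigr)^2,\qquad k\to\infty .
$$
Hence $\mathcal R\geq(d/n)^2$.

If a row is repeated $n/d$ times, the minimum of its observations, minus $d/n$, is
unbiased with variance $(d/n)^2$. This proves the equality.

In the polynomial case, a design with fewer than $d$ distinct points has infinite
risk. For any other design, the supremum over $z$ is at least the average over the
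design points, which gives the lower bound. At the stated nodes, the Lagrange basis
polynomials satisfy $\sum_jl_j(z)^2\leq1$ on $[-1,1]$ (Fej\'er~\cite{Fe}). So the
interpolant of the $d$ independent unbiased estimators has risk at most $(d/n)^2$ at
every $z$. Theorem~\ref{T4} is proved.

\section{Proofs of the Lemmas}

\subsection*{Proof of Lemma~\ref{L1}}

Multiplying $s$ by a constant multiplies $\Phi$, $\Phi_2$, $\Phi_0$ and $\cI$ by the
same constant, so we suppose that $\Lambda=1$.

\emph{Step 1.} We show that
\begin{equation}\label{equiv}
\Phi(U)=(1+o(1))\,\Phi_0(U)\quad\text{as }\delta\to0,
\text{ uniformly over all }U\text{ with }\abs U\leq\delta .
\end{equation}
It matters that the error is relative, because we do not know in advance the scale
of the posterior laws to which~\eqref{equiv} will be applied.

There is $u_0\in[-\delta,\delta]$ with
$\eb\abs{U-u_0}^\gamma\leq\eb\abs{U-U'}^\gamma$. By shift invariance
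and~\eqref{low}, we may thus suppose that $\abs U\leq2\delta$ and
$\eb\abs U^\gamma\leq\Phi_0(U)/c_0$. Terms of the form $o(1)\,\eb\abs U^\gamma$ are
then negligible.

Fix $\kappa\in(0,1/4)$. Choose $\rho>0$ so small that the $2\rho$-neighborhoods of
the $t_j$ are disjoint, that~\eqref{pow} and~\eqref{cusp} hold with radius $2\rho$,
and that $w_j(t)$ and $w_j(t')/w_j(t)$ are within $\kappa$ of $1$ for
$\abs t,\abs{t'}\leq2\rho$. At a cusp, we also require that
$\ell(x,y)/\bigl(2(\sqrt x-\sqrt y)^2\bigr)$ be within $\kappa$ of $1$ for distinct
$x,y$ in the interval spanned by the values of $s$ on the neighborhood. Let
$\delta<\rho/4$.

Outside the $\rho$-neighborhoods, we use $\Ent s(t-U)\leq\eb\,\ell(s(t-U),s(t))$.
By~\eqref{away}, this region contributes $o(1)\,\eb\abs U^\gamma$ to $\Phi(U)$.
By~\eqref{far}, the same bound holds for $\int_{\abs t\geq\rho}\Ent S_j(t-U)\,dt$.

Consider a power singularity. For $x,y>0$ we have
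\begin{equation}\label{log}
\abs{x\ln(x/y)}\leq\ell(x,y)+\sqrt{2x\,\ell(x,y)} .
\end{equation}
Indeed, with $z=\ln(y/x)$ we have $\ell(x,y)/x=e^z-1-z$. This is at least $z^2/2$ if
$z\geq0$, and at least $(1-e^z)^2/2$ if $z<0$, which gives~\eqref{log} in both
cases. Further,
$$
\ell(wx,y)-\ell(x,y)=(w-1)\,x\ln(x/y)+x\,\ell(w,1).
$$
So for $\abs{w-1}\leq\kappa$, $x\geq0$ and $y>0$, we obtain from~\eqref{el}
and~\eqref{log} that
$$
\abs{\ell(wx,y)-\ell(x,y)}\leq2\kappa\,\ell(x,y)+\kappa^{-1}x\,(w-1)^2 .
$$
For $\abs t<\rho$, apply this with $x=F=S_j(t-U)$ and $w=w_j(t-U)/w_j(t)$. Taking
expectations and then infima over $y$, we get
$$
\abs{\Ent(wF)-\Ent F}\leq2\kappa\Ent F+\kappa^{-1}\,\eb F(w-1)^2 .
$$
By~\eqref{pow}, the integral of the last term over $\abs t<\rho$ is
$o(1)\,\eb\abs U^\gamma$. Since $\Ent s(t_j+t-U)=w_j(t)\Ent(wF)$, the contributions
of $t_j$ to $\Phi$ and to $\Phi_0$ differ by at most $(C\kappa+o(1))\,\Phi_0(U)$.

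Consider a cusp. For $\abs{t-t_j}<\rho$, the quantity $\Ent s(t-U)$ is within a
factor $1\pm\kappa$ of
$$
2\Var\sqrt{s(t-U)}=\eb\bigl(\sqrt{s(t-U)}-\sqrt{s(t-U')}\,\bigr)^2 .
$$
For given $U$ and $U'$, the integral of the last square lies between the
integrals~\eqref{cusp} with $u=U-U'$ and with radii $\rho/2$ and $2\rho$. So it
equals $(c_j+o(1))\abs{U-U'}^\gamma$, and the same conclusion holds. As $\kappa$ is
arbitrary, \eqref{equiv} is proved.

\emph{Step 2.} We show that for small $\delta$ and $\abs U\leq\delta$, the four
inequalities hold without conditioning and with $e=0$. Inequalities~\eqref{a}
and~\eqref{d} follow from~\eqref{equiv}, the homogeneity of $\Phi_0$ and the
definition of $\cI$. Inequality~\eqref{c} follows from~\eqref{equiv}, \eqref{low} and
the bound $\Var U\leq(2\delta)^{2-\gamma}\,\eb\abs{U-U'}^\gamma$.

For~\eqref{b}, the chain rule gives $\Phi_2(U)=2\Phi(U)-I(U+\eps;U+\eps')$. We use
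the following contraction property (see~\cite{DLM}): if the transition laws of a
Markov kernel are all within total variation distance $\vartheta$ of each other,
then the kernel multiplies every Kullback--Leibler divergence by at most
$\vartheta$. For the kernel $u\mapsto u+\eps'$ on $[-\delta,\delta]$ we have
$\vartheta\to0$ as $\delta\to0$, by the continuity of translations in $L^1$. Applying
the property to the conditional law of $U$ given $U+\eps$ and to the law of $U$, we
get $I(U+\eps;U+\eps')\leq\vartheta\,\Phi(U)$. This gives~\eqref{b}.

\emph{Step 3.} Fix such a $\delta=\delta(\eta)$, and let $(U,W)$ be arbitrary. Put
$\chi=\mathbf 1_{\{\abs U>\delta\}}$ and $e_0=(\eb U^4)^{3/4}$. Let $\Psi$ be one of
the functionals $\Phi(c\,\cdot)$ and $\Phi_2$. By the chain rule,
$\Psi(U|W)-\Psi(U|W,\chi)$ lies between $0$ and the entropy of $\chi$. This entropy
is at most $C\,\pb(\chi=1)^{3/4}\leq C_\eta e_0$. By~\eqref{ref} and the inequality
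$\Phi_2\leq2\Phi$, the event $\{\chi=1\}$ contributes to $\Psi(U|W,\chi)$ at most
$$
C\,\eb(1+U^2)\chi\leq C_\eta\,\eb\abs U^3\leq C_\eta e_0 .
$$
Thus, up to $C_\eta e_0$, each $\Psi(U|W)$ equals the contribution of $\{\chi=0\}$ to
$\Psi(U|W,\chi)$. On this event, Step~2 applies to the conditional law of $U$. This
proves~\eqref{a} and~\eqref{b}. It also proves~\eqref{d}, by Jensen's inequality and
the bound $\eb\Var(U|W,\chi)\leq v$.

Finally, predicting $U$ by $\eb(U\,|\,W,\chi=0)\in[-\delta,\delta]$ shows that
$$
v\leq\eb\bigl[(1-\chi)\Var(U|W,\chi)\bigr]+4\,\eb U^2\chi ,
$$
and~\eqref{c} follows. Lemma~\ref{L1} is proved.

\subsection*{Proof of Lemma~\ref{L2}}

We begin with two observations, which will also be used for Lemma~\ref{L3}.

\emph{Changing the prior.} Let $c>1$, and let
$Z=\beta+\sigma(c^2-1)^{-1/2}G$, where $G$ is an independent standard Gaussian
vector. Given $Z$, the vector $\beta$ is Gaussian with covariance
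$(\sigma/c)^2\,\mathrm{Id}$. Its conditional mean can be removed by shifting the data.
So revealing $Z$ turns the problem with parameter $\sigma$ into the problem with
parameter $\sigma/c$. In particular, $M$ and $Q$ are nondecreasing in both models.

In the model (R), put $J(\sigma)=I(\beta;Y)$, which is finite by~\eqref{ref}.
Expanding $I(\beta;Y,Z)$ in two ways and using $I(\beta;Z)=d\ln c$, we get
$$
J(\sigma)+I(\beta;Z|Y)=d\ln c+J(\sigma/c).
$$
The information carried by a Gaussian channel is at most the total variance of the
input divided by twice the noise variance. Hence
\begin{equation}\label{scale}
d\ln c-\frac{c^2-1}{2}\,\frac{Q(\sigma)}{\sigma^2}\ \leq\
J(\sigma)-J(\sigma/c)\ \leq\ d\ln c .
\end{equation}

\emph{Changing one channel.} Suppose that the $\theta_i$ are observed through
independent channels (Markov kernels). Let $O_i$ be the $i$-th output and $W_i$ the
collection of the other outputs. The total information about $\beta$ is
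\begin{equation}\label{swap}
I(\beta;W_i)+I(\theta_i;O_i|W_i),
\end{equation}
and a change of the $i$-th channel affects only the second term.

Now we prove the inequality in the model (R). Take $c>1$ close to $1$ and
$\kappa>0$ small, so that the number $\tau$ defined by
$$
1+\tau(1-\kappa)=(1+\kappa)\,c^\gamma
$$
lies in $(0,1)$. Give $\beta$ the prior with parameter $\sigma/c$, and compare two
channels.

The first channel is $u\mapsto cu+\eps$. If it is used in all rows, the total
information is $J(\sigma)$.

The second channel returns $u+\eps$ and, with probability $\tau$, also $u+\eps'$.
The additional observations are conditionally independent given $\beta$, so their
joint information given $Y$ is at most the sum of their separate informations.
Hence, if this channel is used in all rows, the total information is at most
$J(\sigma/c)+\tau M(\sigma/c)$.

Replace the first channel by the second, one row at a time. By~\eqref{a}
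and~\eqref{b}, applied with $\kappa$ in place of $\eta$,
\begin{align*}
(1-\tau)\,\Phi(\theta_i|W_i)+\tau\,\Phi_2(\theta_i|W_i)
&\geq(1+\kappa)\,c^\gamma\,\Phi(\theta_i|W_i)-C_\kappa\sigma^3\abs{x_i}^3\\
&\geq\Phi(c\,\theta_i|W_i)-2C_\kappa\sigma^3\abs{x_i}^3 .
\end{align*}
By~\eqref{swap}, the $i$-th replacement therefore loses at most
$2C_\kappa\sigma^3\abs{x_i}^3$. Summing over $i$, and using~\eqref{scale} and the
monotonicity of $M$, we get
$$
d\ln c\leq\tau M(\sigma)+\frac{c^2-1}2\,\frac{Q(\sigma)}{\sigma^2}
+2C_\kappa\sigma^3\sum_i\abs{x_i}^3 .
$$
If $\kappa\to0$ and then $c\to1$, we have $\tau/\ln c\to\gamma$ and
$(c^2-1)/(2\ln c)\to1$. So a choice of $c$ and $\kappa$ depending only on $\eta$ and
$\gamma$ gives the inequality.

In the model (P), apply this inequality given $N$ and take expectations. The first
term is then $\gamma\sum_i\eb N_ig_i^\sigma(N)$. It is at most $\gamma M(\sigma)$,
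since
$$
\eb N_i\,g_i^\sigma(N)=\Lambda\,\eb g_i^\sigma(N+\mathbf e_i)
\leq\Lambda\,\eb g_i^\sigma(N).
$$
The second term averages to $Q(\sigma)/\sigma^2$, and the remainder is multiplied
by~$\Lambda$. Lemma~\ref{L2} is proved.

\subsection*{Proof of Lemma~\ref{L3}}

The first inequality holds because $Y$ contains $Y_{-i}$. For the second, take
$c\in(1,2]$ and $\kappa>0$ so small that $\tau=1-(1+\kappa)c^{-\gamma}$ is positive.
We keep the prior with parameter $\sigma$ and use three channels:
\begin{itemize}
\item the original channel $u\mapsto u+\eps$;
\item the dilated channel $u\mapsto u+c\,\eps$;
\item the blurred channel, which returns $u+\eps$ with probability $1-\tau$ and
$u+\eps+G$ with probability $\tau$, and reveals which case occurred. Here $G$ is an
independent standard normal variable.
\end{itemize}
When used in all rows, the first two channels give total informations $J(\sigma)$
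and $J(\sigma/c)$. Let $J^*$ be the total information for the third.

We first bound the remainders in Lemma~\ref{L1} independently of $\sigma$. Whichever
of the three channels are used in the rows $j\ne i$, their noises are independent,
with known means and bounded fourth moments. Subtract these means, and let
$\hat\theta_i$ be the least squares prediction of $\theta_i$ from $W_i$. Then
$\theta_i-\hat\theta_i$ is a linear combination of the centered noises, and the sum
of the squares of its coefficients is $h_i/(1-h_i)\leq2h_i$. Hence
$\eb(\theta_i-\hat\theta_i)^4\leq Ch_i^2$. We apply Lemma~\ref{L1} to
$U=\theta_i-\hat\theta_i$ and $W=W_i$, with $\kappa$ in place of $\eta$. Its
inequalities then hold for the pair $(\theta_i,W_i)$ with the remainder
$e_i=C_\kappa h_i^{3/2}$, and $\sum_ie_i\leq C_\kappa\sqrt h\,d$.

Replace the dilated channel by the blurred one, one row at a time. For the blurred
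channel, the second term of~\eqref{swap} is at least $(1-\tau)\,\Phi(\theta_i|W_i)$.
By~\eqref{a}, this is at least $\Phi(\theta_i/c\,|\,W_i)-e_i$. Together
with~\eqref{scale}, this gives
\begin{equation}\label{one}
J^*\geq J(\sigma/c)-\sum_ie_i\geq J(\sigma)-d\ln c-\sum_ie_i .
\end{equation}

Next replace the original channel by the blurred one, one row at a time. By the
Gaussian channel bound and~\eqref{c},
$$
I(\theta_i;\theta_i+\eps+G\,|\,W_i)\leq\tfrac12\,\eb\Var(\theta_i|W_i)
\leq\kappa\,\Phi(\theta_i|W_i)+e_i .
$$
So the $i$-th replacement loses at least
$\tau(1-\kappa)\,\Phi(\theta_i|W_i)-e_i$. At every step, $W_i$ can be generated from
$Y_{-i}$ by independent randomization, and hence
$\Phi(\theta_i|W_i)\geq\Phi(\theta_i|Y_{-i})$. Therefore
\begin{equation}\label{two}
J(\sigma)-J^*\geq\tau(1-\kappa)\sum_i\Phi(\theta_i|Y_{-i})-\sum_ie_i .
\end{equation}

Combining~\eqref{one} and~\eqref{two}, we obtain
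$$
\tau(1-\kappa)\sum_i\Phi(\theta_i|Y_{-i})\leq d\ln c+2C_\kappa\sqrt h\,d .
$$
It remains to note that $\tau(1-\kappa)/\ln c\to\gamma$ if $\kappa\to0$ and then
$c\to1$. Lemma~\ref{L3} is proved.

\section{Concluding remarks}

\noindent\textbf{1.}\quad
For errors uniform on a unit interval, Theorem~\ref{T2} gives the constant
$3/\pi^2\approx0.3040$ in front of $(d/n)^2$. Equal replication of $d$ rows, with
midranges as estimators, gives $1/2$. Gaussian designs come much closer to the
bound.

Indeed, let the $x_i$ be independent $\mathcal N(0,\mathrm{Id})$ vectors, let
$\beta\sim\mathcal N\bigl(0,(\lambda d)^{-1}\mathrm{Id}\bigr)$, and let $d\to\infty$
with $n/d\to\alpha$. For this prior, Theorem~1 of~\cite{BKMMZ} reads
$$
\frac{I(\beta;Y\,|\,x_1,\dots,x_n)}d+\frac{\ln\lambda}2\ \longrightarrow
\min_{0<r\leq1/\lambda}\Bigl\{\alpha\,\Phi(\sqrt r\,G)
+\frac{\lambda r-1-\ln r}2\Bigr\},
$$
with $G$ standard normal. That theorem assumes an additional Gaussian noise of
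variance $\Delta>0$. This changes each side asymptotically by at most
$\alpha\,\Phi(\sqrt\Delta\,G)$, so it can be removed.

The left side is concave in $\lambda$, and its derivative is half the quadratic
Bayes risk for $\beta$. So the limit points of this risk lie between the extreme
minimizers. By~\eqref{equiv}, \eqref{cov} and truncation,
$\Phi(\sqrt r\,G)\sim\mathcal J\sqrt r$ as $r\to0$, where
$\mathcal J=2\int\varphi^2/F_G\approx1.8064$ and $F_G$ is the normal distribution
function. As $\alpha\to\infty$, the minimizers are thus equivalent to
$(\alpha\mathcal J)^{-2}\approx0.3065\,\alpha^{-2}$. In this iterated limit, the
Bayes risk exceeds our bound by less than one percent.

\bigskip\noindent\textbf{2.}\quad
The condition on the leverages in Theorem~\ref{T1} cannot be replaced by $d=o(n)$.
Take exponential errors and $d$ independent rows, each repeated a fixed number $k$
of times. For the Lebesgue prior, the posterior law of each $\theta_i$ is that of
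$-\eps/k$ up to a shift. The minimax risk is therefore
$dk\,\Phi(-\eps/k)=dk\ln(1+1/k)$. Adding zero rows makes $d/n$ small without
changing this value.\bigskip\noindent\textbf{3.}\quad
The lower bounds remain true if the Poisson processes are observed only on a bounded
window, as in~\cite{D11}. Our upper bound uses observation on the whole line.
Designs chosen sequentially are not covered. Finally, for $0$-type and
$\infty$-type singularities, we have not determined the smallest quadratic risk
attainable by a choice of design. Theorem~\ref{T2} bounds it from below.

\end{document}
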